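# Lower Bounds for the Transient Phase of Monotone Multigrid Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Kornhuber's standard and truncated monotone multigrid V-cycles for variational inequalities of the second kind, with exact local constraints or with Mandel's restriction of the obstacles. On a mesh of size $h$ in $d\ge2$ dimensions, halving the error can take $c\,h^{-2d/(d+2)}$ cycles. For $d=3$ this is $c\,h^{-6/5}$, more than a front needs to cross the domain cell by cell. The bound holds on average over an explicit random family of rough, mesh-dependent, non-degenerate data. For this family and $d=2$ it is sharp up to logarithms. The worst contraction factor of a single cycle is $1-\Theta(h^2)$. On the five-point grid we also show that the transient rates in Kornhuber's model problem tend to one, and that for every fixed number of cycles per level there is a smooth load for which nested iteration does not converge.

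**Key words:** multigrid methods, variational inequalities, lower bounds, Stefan problem

**AMS (MOS) subject classifications:** 65N55, 65N30, 65K15

## Chapter 1. Introduction

Throughout, $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded polyhedral Lipschitz domain with shape regular simplicial partitions $\mathcal T_0,\dots,\mathcal T_j$. Each partition arises from the previous one by halving all edges and dividing every simplex into $2^d$ simplices. The interior nodes of $\mathcal T_k$ form the set $\mathcal N_k\ne\emptyset$, and their hat functions $\lambda_q^{(k)}$ span $\mathcal S_k\subset H^1_0(\Omega)$. We put $h=2^{-j}$ and $|p|=\int\lambda_p^{(j)}$. The task is to compute the minimizer $u_j\in\mathcal S_j$ of
$$\mathcal E(v)=\tfrac12a(v,v)-\ell(v)+\sum_{p\in\mathcal N_j}\Phi(v(p))\,|p| .\tag{1.1}$$
Here $\ell$ is a linear functional, and $a(v,w)=\int A\nabla v\cdot\nabla w$ with $A$ bounded, symmetric and uniformly positive definite. With $z_-=\min\{z,0\}$, $z_+=\max\{z,0\}$ and constants $a_1,a_2,s_1,s_2\ge0$,
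$$\Phi(\theta_0+z)=\tfrac12a_1z_-^2-s_1z_-+\tfrac12a_2z_+^2+s_2z_+ .\tag{1.2}$$
An implicit time step for the two-phase Stefan problem has this form, and $\theta_0$ is then the melting temperature.

The monotone multigrid methods of Kornhuber [7] alternate nonlinear Gauss–Seidel smoothing with coarse grid corrections that may not carry any nodal value across $\theta_0$. They converge globally. For non-degenerate planar problems the rate is at most $1-c(j+1)^{-3}$ once the phases have been identified. The preceding transient phase is not estimated in [7]. The experiments there suggest that the transient rates stay uniformly bounded, and that nested iteration nearly removes the transient phase.

For obstacle problems, a global theory has since been developed. Badea [1] proved that the standard cycle halves the energy error in $O(j^3)$ steps for $d=2$ and in $O(jh^{-1})$ steps for $d=3$. Park [13] recently determined the sharp mesh dependence of such contraction factors. These results concern a fixed convex set that contains the solution, whereas the constraints in [7] change in every cycle and may exclude the solution. The estimates of Badea and Krause [2] for inequalities of the second kind concern corrections that are free to change the phases. The known reason for a long transient phase is that active sets shrink by only one layer of nodes per step. This is discussed by Gräser and Kornhuber [5] for truncated multigrid and proved by Papadopoulos and Hintermüller [12] for active set methods. It suggests about $h^{-1}$ steps.

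We exhibit a different obstruction. Suppose that the error is smooth, while the distances of the nodal values from $\theta_0$ are scattered. A hat function of width $H$ would then make a correction of size $H^2$. But the first of its $(H/h)^d$ nodes to reach $\theta_0$ stops it after a distance of about $(h/H)^d$. The smaller of these two numbers never exceeds $h^{2d/(d+2)}$, so no level is efficient. The difficulty in proving this is that the iterates depend discontinuously on the scattered values.

The methods are described in the next chapter. In Chapter 3 we prove the lower bound $c\,h^{-2d/(d+2)}$ for every $\Omega$, $A$ and $\Phi$ as above. It exceeds Badea's upper bounds in two and three dimensions, so these do not extend to the methods of [7]. We also show that $\nu$ cycles may remove only a fraction $C\nu^{1+2/d}h^2$ of the energy error. Chapter 4 contains upper bounds. Up to logarithms, they match the lower bounds for our random data in the plane, and in every dimension for runs in which each node obstructs a bounded number of cycles. The final chapter treats mesh-independent data on the five-point grid.

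The data in Chapter 3 are rough and depend on $j$. Chapters 3 and 4 concern V-cycles with exact local constraints or with the restriction of Mandel [9]. Other restrictions, such as the one proposed in [6], and W-cycles are covered only by Chapter 5. We do not determine the worst case over all data, which lies between $c\,h^{-2d/(d+2)}$ and $Ch^{-2}$ cycles.

## Chapter 2. Monotone Multigrid Cycles

We write $\|v\|^2=a(v,v)$, denote the $L^2(\omega)$-norm by $\|v\|_{0,\omega}$, and put $J=j+1$ and $n=\#\mathcal N_j$. The positive constants $c,C$ depend only on $\Omega$, $\mathcal T_0$, the shape regularity, $A$ and $\Phi$. The *energy error* of the iterate $u_j^\nu$ is $\Delta_\nu=\mathcal E(u_j^\nu)-\mathcal E(u_j)$. As in [7], the problem is *non-degenerate* if
$$u_j(p)=\theta_0\quad\Longrightarrow\quad -s_1|p|<\ell(\lambda_p^{(j)})-a(u_j,\lambda_p^{(j)})<s_2|p| .$$

A cycle is a sequence of *steps* $w\to w+z\mu$. It visits the levels $j,j-1,\dots,0$, and the nodes of each level in an arbitrary fixed order. On level $j$ we have $\mu=\lambda_p^{(j)}$, and $z$ minimizes $\mathcal E(w+z\mu)$ over $\mathbb R$. The result of this sweep is the smoothed iterate $\bar u$. Nodes with $\bar u(p)=\theta_0$ are *critical*. The remaining iterates of the cycle have to stay in
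$$\mathcal K=\{v\in\mathcal S_j\mid\underline\varphi(p)\le v(p)\le\overline\varphi(p),\ p\in\mathcal N_j\}.$$
Here $\underline\varphi(p)=\theta_0$ if $\bar u(p)\ge\theta_0$, $\overline\varphi(p)=\theta_0$ if $\bar u(p)\le\theta_0$, and all other bounds are infinite.

The *children* of a node $q$ on level $k$ are the nodes $q'\in\mathcal N_{k+1}$ with $\lambda_q^{(k)}(q')>0$. The search directions are
$$\mu_q^{(j)}=\lambda_q^{(j)},\qquad \mu_q^{(k)}=\sum_{\text{children }q'}\lambda_q^{(k)}(q')\,\mu_{q'}^{(k+1)} .\tag{2.1}$$
For the *standard* method this gives $\mu_q^{(k)}=\lambda_q^{(k)}$. The *truncated* method omits all critical nodes after smoothing, both as nodes $q$ and as children. This is the truncation (3.13) of [7]. A *chain* is a sequence of successive children. The chains from $q$ down to level $j$ end precisely in the nodes of
$$P(\mu)=\{p\in\mathcal N_j\mid\mu(p)>0\},\qquad\mu=\mu_q^{(k)} .$$
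Every node belongs to at most $d+1$ such sets on each level.

On a level $k<j$, the step length $z$ minimizes $\mathcal E(w+z\mu)$ subject to
$$\underline\varphi(p)-\underline b_p\le\bar u(p)+\gamma_pz\le\overline\varphi(p)-\overline b_p,\qquad p\in P(\mu).\tag{2.2}$$
We admit two choices.

**(E)** $\gamma_p=\mu(p)$ and $\underline b_p=\overline b_p=w(p)-\bar u(p)$. These are the exact constraints $w+z\mu\in\mathcal K$.

**(M)** $\gamma_p=1$, and $\underline b_p$, $\overline b_p$ are the smallest and the largest sum of the step lengths taken in this cycle on the levels $k+1,\dots,j-1$ along a chain from $q$ to $p$.

Choice (M) is Mandel's recursion written out. In that recursion, the upper bound at $q$ is the minimum over its children of their upper bound minus their step length, and the lower bound is defined symmetrically.

In both cases $z=0$ is admissible, and every admissible $z$ gives an iterate in $\mathcal K$. For (M) this follows by induction over the levels, because the weights in (2.1) are non-negative and their sum over $q$ is at most one. By strong convexity, every step therefore satisfies
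$$\mathcal E(w)-\mathcal E(w+z\mu)\ge\tfrac12z^2\|\mu\|^2 .\tag{2.3}$$
Chapters 3 and 4 apply to each of the four resulting methods. The following lemma allows us to treat truncated and standard directions alike.

**Lemma 2.1** *Every search direction $\mu$ of level $k$ satisfies $\|\mu\|^2\ge c\,4^kh^d\,\#P(\mu)$.*

**Proof.** We obtain $\mu$ from $\lambda_q^{(k)}$ by interpolating successively on the levels $i=k+1,\dots,j$, each time replacing some nodal values by zero. We claim that the function on level $i$ has nodal values in $2^{k-i}\mathbb Z$ and is not a non-zero constant on any simplex of $\mathcal T_i$. This is clear for $i=k$. The first property is inherited because new nodes are midpoints of edges. The second is inherited because, on a new simplex, the function is either unchanged or vanishes at a vertex.

Hence $|\nabla\mu|\ge c\,2^k$ on every simplex of $\mathcal T_j$ with a vertex in $P(\mu)$. ∎

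## Chapter 3. Lower Bounds

Let $\rho=1+s_1+s_2$. For a vector $\xi$ of positive numbers $\xi_p$, $p\in\mathcal N_j$, we define the initial iterate and the load by
$$u_j^0(p)=\theta_0-\xi_p,\qquad \ell(v)=a(u_j^0,v)+\sum_p\big(\Phi'(u_j^0(p))+\rho\big)v(p)|p| .\tag{3.1}$$
Thus all nodes start in the lower phase, and the initial residual is the constant $\rho$. In terms of the *displacement* $y=w-u_j^0$,
$$\mathcal E(u_j^0+y)-\mathcal E(u_j^0)=\tfrac12\|y\|^2-\rho\int y+\sum_pB_p(y(p))\,|p| ,\tag{3.2}$$
where $B_p(t)=\Phi(u_j^0(p)+t)-\Phi(u_j^0(p))-\Phi'(u_j^0(p))\,t$. By (1.2),
$$0\le B_p(t)\le(s_1+s_2)|t|+Ct^2,\qquad B_p(t)=\tfrac12a_1t^2\ \text{ for }t\le\xi_p .\tag{3.3}$$

We measure the progress made in $\nu$ cycles by
$$\pi_\nu=\max_{i\le\nu}\ \max\Big\{1-\frac{\Delta_i}{\Delta_0},\ \frac{\|u_j^i-u_j^0\|^2}{\|u_j-u_j^0\|^2}\Big\}.$$
As long as $\pi_\nu<1/4$, neither the energy error nor the error in the energy norm has been halved.

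Fix $\nu$, and let $z_l\mu_l$ be the corrections made in the first $\nu$ cycles. Put
$$I=\max_{i\le\nu}\int(u_j^i-u_j^0),\qquad S_k=h^d\sum_{\text{steps of level}\ \ge k}|z_l|\,\#P(\mu_l).$$

**Lemma 3.1** *For every $\xi$ we have $c\le\Delta_0\le C$ and $I\le C$. Moreover,*
$$\max_{i\le\nu}\|u_j^i-u_j^0\|^2\le2\rho I,\qquad\pi_\nu\le CI,\qquad S_k\le C(\nu\,4^{-k}I)^{1/2}.\tag{3.4}$$

**Proof.** Insert $y=t\lambda$ into (3.2), where $\lambda$ is a hat function of level $0$ and $t>0$. By (3.3), the result is at most $-t\int\lambda+Ct^2$. Hence $\Delta_0\ge c$. For $y=u_j-u_j^0$, (3.2) gives $\Delta_0\le C\|y\|-\frac12\|y\|^2$. Hence $\Delta_0\le C$ and $\|u_j-u_j^0\|\ge c$.

For $y=u_j^i-u_j^0$, (2.3) and (3.2) yield
$$\|y\|^2+\sum z_l^2\|\mu_l\|^2\le2\rho\int y,\qquad\Delta_0-\Delta_i\le\rho\int y,$$
where the sum extends over the first $i$ cycles. This proves $I\le C$ and the first two estimates in (3.4). Finally, the Cauchy–Schwarz inequality and Lemma 2.1 give
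$$S_k^2\le2\rho I\sum_{\text{steps of level}\ \ge k}\frac{(h^d\#P(\mu_l))^2}{\|\mu_l\|^2}\le CI\,\nu\sum_{i\ge k}4^{-i}.\qquad∎$$

**Lemma 3.2** *The vectors $\xi$ for which the problem is degenerate form a Lebesgue null set.*

**Proof.** The set is relatively closed and hence measurable. Let $y=u_j-u_j^0$. Degeneracy at $p$ means that $y(p)=\xi_p$ and that the optimality condition at $p$ holds with an endpoint of $\partial B_p(\xi_p)=a_1\xi_p+[0,s_1+s_2]$. Then $y$ also minimizes (3.2) with $B_p(t)$ replaced by $\frac12a_1t^2+st$, where $s=0$ or $s=s_1+s_2$. These two functionals do not involve $\xi_p$. Once the other components are fixed, at most two values of $\xi_p$ are therefore possible, and Fubini's theorem applies. ∎

We now keep track of what the iteration has learned about $\xi$. A *record* for the first $l$ steps consists of a set $U\subset\mathcal N_j$ of *hidden* nodes, bounds $X_p\ge0$ for $p\in U$, and values $\xi_p$ for the *exposed* nodes $p\in Z=\mathcal N_j\setminus U$. A vector $\xi$ *fits* the record if it has these values on $Z$ and satisfies $\xi_p>X_p$ on $U$. We require two properties:

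- All fitting vectors produce the same first $l$ directions and step lengths.
- All displacements up to step $l$ satisfy $y(p)\le X_p$ for $p\in U$.

All fitting vectors then produce the same phases, and hidden nodes are in the lower phase. For $l=0$ we take $U=\mathcal N_j$ and $X_p=0$.

**Lemma 3.3** *A record determines the next direction $\mu$, a number $z^*$, and numbers $\beta_p\le X_p$, $\gamma_p\in(0,1]$ for $p\in U\cap P(\mu)$, with the following property. For a fitting $\xi$, put*
$$t_p=\frac{\xi_p-\beta_p}{\gamma_p},\qquad\zeta=\min\{z^*,\min_pt_p\},\qquad x_p(t)=(\beta_p+\gamma_pt-X_p)_+ .$$
*Increase $X_p$ by $x_p(\zeta)$ and expose the nodes with $t_p=\zeta$. The result is a record for one more step, and $\xi$ fits it. The length $z$ of this step satisfies $x_p(\zeta)\le|z|$.*

**Proof.** The direction depends only on the phases. In (3.2), replace $B_p(t)$ by $\frac12a_1t^2$ for all $p\in U$. The resulting strictly convex functional is determined by the record. Let $z^*$ minimize it along $\mu$. On a level below $j$, this minimization is subject to those constraints (2.2) that belong to exposed nodes. These are also determined by the record.

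Consider first a level below $j$. The constraint at a hidden node reads $\beta_p+\gamma_pz\le\xi_p$, where $\beta_p=\bar u(p)-u_j^0(p)+\overline b_p$ is determined by the record. Since $z=0$ is admissible for every $\xi_p>X_p$, we have $\beta_p\le X_p$. By (3.3), the two functionals agree for admissible $z$. Hence $z=\zeta$. All vectors that fit the new record give the same $\zeta$. For all of them the new iterate lies in $\mathcal K$, so the new displacement does not exceed the new bound at any hidden node.

On level $j$, a step at an exposed node has $z=z^*$. At a hidden node $p$, let $\beta_p$ be the current displacement and $\gamma_p=1$. If $z^*<t_p$, then $z=z^*$ by convexity, and the new displacement is $\beta_p+\zeta$. Otherwise the energy decreases along $\mu$ up to $t_p$, so that $z\ge t_p=\zeta>0$. In this case $p$ is exposed, and the new record determines $z$.

In all cases $x_p(\zeta)\le\zeta_+\le|z|$. A node with $t_p>\zeta$ has $\xi_p>X_p+x_p(\zeta)$, so $\xi$ fits the new record. ∎

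Our first main result follows by the principle of deferred decisions (cf. [10]).

**Theorem 3.1** *Let the $\xi_p$ in (3.1) be independent and exponentially distributed with mean one. Then the problem is almost surely non-degenerate, and*
$$\mathbb E\,\pi_\nu\le C\,\nu\,h^{2d/(d+2)},\qquad\nu\ge1 .\tag{3.5}$$
*In particular, with probability at least $1-\varepsilon$, halving the error takes more than $c\,\varepsilon\,h^{-2d/(d+2)}$ cycles.*

**Proof.** Generate the records by Lemma 3.3. The vectors leading to a given sequence of records are exactly those that fit the last one. The exponential distribution has no memory. Conditionally on the records, the numbers $\xi_p-X_p$, $p\in U$, are therefore again independent and exponentially distributed with mean one.

Consider one step, conditionally on the past, and let $x=\sum_px_p$. The $t_p$ are independent and have densities, so almost surely at most one node is exposed. Since $\mathbb P(\min_pt_p>t)=e^{-x(t)}$,
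$$\mathbb E\,x(\zeta)=\int_{-\infty}^{z^*}e^{-x(t)}\,dx(t)=1-e^{-x(z^*)}=\mathbb P(\text{a node is exposed})\le1 .\tag{3.6}$$
Thus a step raises the sum of all bounds by at most one on average, however large its support is.

Let $Y$ be $h^d$ times the sum of $x(\zeta)$ over all steps of the first $\nu$ cycles, and fix $k\le j$. There are at most $C\nu2^{dk}$ steps on levels below $k$, and for these we use (3.6). For the others we use $x(\zeta)\le|z|\,\#P(\mu)$. The final set $Z$ of exposed nodes then satisfies
$$h^d\,\mathbb E\,\#Z=\mathbb E\,Y\le C\nu\,2^{d(k-j)}+\mathbb E\,S_k .\tag{3.7}$$

Let $y$ be the displacement at which $I$ is attained. On hidden nodes we have $y(p)\le X_p$. On exposed nodes we use the Cauchy–Schwarz inequality and (3.4). This gives
$$I=\sum_py(p)|p|\le CY+C(h^d\#Z)^{1/2}I^{1/2},$$
and hence $I\le C(Y+h^d\#Z)$. By (3.7) and (3.4),
$$\mathbb E\,I\le C\nu\,2^{d(k-j)}+C(\nu\,4^{-k}\,\mathbb E\,I)^{1/2}.$$
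It follows that $\mathbb E\,I\le C\nu\,(2^{d(k-j)}+4^{-k})$. The choice $k=\lceil dj/(d+2)\rceil$ proves (3.5). The remaining assertions follow from Lemma 3.2 and Markov's inequality. ∎

These data depend neither on the variant of the method nor on the ordering of the nodes. The theorem includes $\Phi=0$, where the problem is linear and the phase constraints alone cause the delay.

For a given $\nu$, a sharper bound results if the $\xi_p$ are chosen during the run, in the manner of a resisting oracle (cf. [11]).

**Theorem 3.2** *For all $j$ and $\nu\ge1$ there is a vector $\xi$ such that the problem given by (3.1) is non-degenerate and*
$$\pi_\nu\le C\,\nu^{1+2/d}h^2 .\tag{3.8}$$

**Proof.** Let $\delta\in(0,1)$ be a small constant, and let $k$ be the largest integer with $\nu h^d\le\delta\,2^{-dk}$. Then $k<j$ and $4^{-k}\le C\nu^{2/d}h^2$. If $k<0$, the assertion follows from $I\le C$ and Lemma 3.2. So let $k\ge0$.

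We build records by Lemma 3.3, choosing a fitting vector anew in each step. On levels $\ge k$ we take all hidden $\xi_p$ so large that no node is exposed. On a level below $k$, let
$$t^0=\min\{(X_p-\beta_p)/\gamma_p\mid p\in U\cap P(\mu)\},\qquad\min\emptyset=\infty .$$
If $z^*\le t^0$, then no node is exposed and no bound grows. Otherwise we pick a node $p$ attaining the minimum, choose $\xi_p$ with $t^0<t_p<\min\{z^*,t^0+\eta\}$, and take the other hidden values large. Only $p$ is exposed, and each bound grows by at most $\eta$. We fix $\eta$ so small that these increments add up to at most $4^{-k}$ at each node.

Each exposed value can be chosen from an open interval. By Fubini's theorem we can choose it so that the corresponding section of the null set in Lemma 3.2 is again null. Hence some non-degenerate $\xi$ fits the final record.

For this $\xi$, let $y$ attain $I$, and let $g\in\mathcal S_j$ have the nodal values $y(p)_+$. Then $I\le\int g$ and $\|g\|\le C\|y\|\le CI^{1/2}$. On the hidden nodes,
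$$\sum_{p\in U}g(p)|p|\le\sum_{p\in U}X_p|p|\le C(S_k+4^{-k}).\tag{3.9}$$

For $i<k$ and $q\in\mathcal N_i$, let $Z_{i,q}$ consist of the nodes exposed in steps at $q$ on level $i$. There are at most $\nu$ of them, and they lie in $\omega=\operatorname{supp}\lambda_q^{(i)}$. Let $g_\omega$ be the mean of $g$ over $\omega$, and let $r=2d/(d-1)$. The Sobolev–Poincaré inequality gives $\|g-g_\omega\|_{L^r(\omega)}\le C2^{-i/2}\|\nabla g\|_{0,\omega}$. By Hölder's inequality,
$$\sum_{p\in Z_{i,q}}g(p)|p|\le C\nu h^dg_\omega+C(\nu h^d)^{\frac{d+1}{2d}}\,2^{-i/2}\|\nabla g\|_{0,\omega}.$$
Summation over the $O(2^{di})$ nodes $q$ and over $i$ yields
$$\sum_{p\in Z}g(p)|p|\le C\sum_{i<k}\Big(\delta\,2^{d(i-k)}\int g+2^{-k}\,2^{(d-1)(i-k)/2}\|g\|\Big)\le C\delta\int g+C2^{-k}I^{1/2}.$$
We add (3.9) and fix $\delta$ so that the term $C\delta\int g$ can be absorbed. With (3.4) we obtain $I\le C(\nu4^{-k}I)^{1/2}+C4^{-k}$. Hence $I\le C\nu4^{-k}$, which proves (3.8). ∎

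## Chapter 4. Upper Bounds

A node *obstructs* a cycle if it is critical, or if one of its constraints (2.2) holds with equality for the length chosen in some step of that cycle. We first bound the convergence rate in terms of the number of such nodes. The splitting used in the proof is of the type considered by Kornhuber and Yserentant [8].

We need the standard estimate $\|v-Q_kv\|_{0,\Omega}\le C2^{-k}\|v\|$ for the $L^2$-projection $Q_k$ onto $\mathcal S_k$. We also need the discrete Sobolev inequalities
$$\max_\Omega|v|\le CJ^{1/2}h^{1-d/2}\|v\|,\qquad\operatorname{osc}_tv\le CJ^{1/2}h^{1-d/2}\|\nabla v\|_{0,t}\tag{4.1}$$
for $v\in\mathcal S_j$ and $t\in\mathcal T_k$, $k\le j$. For $d=2$ see [3]. For $d\ge3$ they follow from the Sobolev and inverse inequalities.

**Theorem 4.1** *Let $\ell$ and $u_j^\nu$ be arbitrary. If $m$ nodes obstruct the next cycle, then*
$$\Delta_{\nu+1}\le\Big(1-c\,\max\big\{h^2,\ J^{-4}(m+1)^{-2/d}\big\}\Big)\Delta_\nu .\tag{4.2}$$

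**Proof.** Let $D=\Delta_\nu-\Delta_{\nu+1}$, let $v_l$ be the corrections of the cycle, and put $F=\sum_l(|v_l|+|\nabla v_l|)$. At most $CJ$ supports overlap, so (2.3) gives $\|F\|_{0,\Omega}^2\le CJD$.

The smoothing step at $p$ produces an iterate $w$ and a number $\kappa_p\in\partial\Phi(\bar u(p))$ with $a(w,\lambda_p^{(j)})-\ell(\lambda_p^{(j)})+\kappa_p|p|=0$. Let $\alpha_p$ be $a_1$, $0$ or $a_2$ according as $\bar u(p)$ is below, at or above $\theta_0$. Since $u_j^{\nu+1}\in\mathcal K$, the functional
$$G(v)=a(u_j^{\nu+1},v)-\ell(v)+\sum_p\big(\kappa_p+\alpha_p(u_j^{\nu+1}-\bar u)(p)\big)v(p)|p|$$
is a subgradient of $\mathcal E$ at $u_j^{\nu+1}$. For $e=u_j^{\nu+1}-u_j$ we thus have $\frac12\|e\|^2\le\Delta_{\nu+1}\le G(e)$.

Let $\Lambda^\circ$ consist of all hat functions of level $j$ and of those coarser ones that vanish at every obstructing node. Each $\lambda\in\Lambda^\circ$ is used without truncation in a step with no active constraint. Subtracting the optimality condition of that step from $G(\lambda)$ leaves only terms containing partial sums of the $v_l$. Therefore
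$$|G(\lambda)|\le C\|\lambda\|\,\|F\|_{0,\operatorname{supp}\lambda},\qquad\lambda\in\Lambda^\circ .\tag{4.3}$$

Let $e_k$ result from $Q_ke$ by dropping all hat functions outside $\Lambda^\circ$. Then $e_j=e$. The children of a function in $\Lambda^\circ$ again belong to $\Lambda^\circ$. Hence $e=e_0+\sum_k(e_k-e_{k-1})$ is an expansion $e=\sum_{\Lambda^\circ}c_\lambda\lambda$, and
$$\sum\|c_\lambda\lambda\|^2\le C\|e\|^2+C\sum_k4^k\|e-e_k\|_{0,\Omega}^2 .$$
The supports of the functions dropped on level $k$ cover a set $\Omega_k$ of measure at most $Cm2^{-dk}$, and
$$\|e-e_k\|_{0,\Omega}^2\le C4^{-k}\|e\|^2+C\|e\|_{0,\Omega_k}^2\le C4^{-k}(1+Jm^{2/d})\|e\|^2 .$$
The last step uses the Hölder and Sobolev inequalities if $d\ge3$, and (4.1) if $d=2$. Thus
$$\sum\|c_\lambda\lambda\|^2\le CJ^2(m+1)^{2/d}\|e\|^2 .\tag{4.4}$$

By (4.3) and (4.4), $G(e)^2\le CJ^4(m+1)^{2/d}D\,\|e\|^2$. Hence $\Delta_{\nu+1}\le CJ^4(m+1)^{2/d}D$, which gives the second term in (4.2). For the first term, apply the same argument to the smoothing sweep alone, and expand the error on level $j$. The overlap is then bounded, and the factor in (4.4) becomes $Ch^{-2}$. ∎

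Together with Theorem 3.2 for $\nu=1$, this shows that *the worst contraction factor of one cycle is $1-\Theta(h^2)$*, the same order as for Gauss–Seidel relaxation.

Now suppose that each node obstructs at most $K\ge1$ of the first $\nu\le n$ cycles. The numbers $m+1$ then add up to at most $2Kn$, and Jensen's inequality gives
$$\Delta_\nu\le\exp\big(-c\,J^{-4}K^{-2/d}\,\nu^{1+2/d}h^2\big)\,\Delta_0 .$$
Up to logarithms, (3.8) is therefore optimal among all runs with bounded $K$. For the random data we can do without this assumption.

**Theorem 4.2** *Let the data be as in Theorem 3.1, and let $\sigma=(6d-4)/(3d+2)$. With probability tending to one as $j\to\infty$,*
$$\Delta_{\nu+1}\le(1-c\,J^{-C}h^\sigma)\,\Delta_\nu\qquad\text{for all }\nu\ge0 .$$

**Proof.** Let $j$ be large, and write $\lesssim$ for an inequality up to a factor $CJ^C$. We use the notation of the previous proof. By Theorem 4.1 it suffices to consider cycles with $m>J^{10}$. Let $\varepsilon$ be $(D+m^{-2/d})^{1/2}$ rounded up to a power of two. Since $ch\le\varepsilon\le C$, it takes at most $CJ$ values. We will show that, with probability tending to one, all these cycles satisfy
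$$m^3\lesssim h^{2-3d}\varepsilon^2 .\tag{4.5}$$

This implies the theorem. If $D\ge m^{-2/d}$, then $D^{-3d/2}\le m^3\lesssim h^{2-3d}D$. Hence $h^\sigma\lesssim D$, while $\Delta_\nu\le C$. If $D<m^{-2/d}$, then (4.5) gives $m^{2/d}\lesssim h^{-\sigma}$, and Theorem 4.1 applies.

*The displacement is close to one of few functions.* Call a hat function *heavy* if it is positive at more than $J^5$ obstructing nodes, or if its level $k$ satisfies $2^{dk}\le m/J^4$. There are at most $Cm/J^4$ heavy functions. Any other hat function $\lambda$ can be expanded into children repeatedly until all terms belong to $\Lambda^\circ$. This produces at most $CJ^6$ functions, with coefficients at most one and norms at most $C\|\lambda\|$. So (4.3) holds for $\lambda$ up to a factor $CJ^6$.

Let $y=u_j^{\nu+1}-u_j^0$. By (3.1), $G(v)=a(y,v)+\sum_pg_pv(p)|p|$ with $|g_p|\le C(1+|y(p)|)$. In particular $\sum_pg_p^2|p|\le C$. The sum of $(\sum_pg_p\lambda(p)|p|)^2/\|\lambda\|^2$ over the hat functions of level $k$ is therefore at most $C4^{-k}$. It follows that
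$$\|y\|\le C,\qquad\sum_{\lambda\text{ not heavy}}a(y,\lambda)^2/\|\lambda\|^2\lesssim\varepsilon^2 .\tag{4.6}$$
The splitting (4.4) with $m=0$ applies to every $v\in\mathcal S_j$ and gives $\|v\|^2\lesssim\sum_\lambda a(v,\lambda)^2/\|\lambda\|^2$, with the sum over all hat functions.

For given $m$ and $\varepsilon$, consider all functions in $\mathcal S_j$ that satisfy (4.6) for some exceptional set of at most $Cm/J^4$ hat functions. Classify them by this set and by the numbers $a(y,\lambda)/\|\lambda\|$ on it, rounded to multiples of $h/n$. Select one function from each class. We obtain a set $\mathcal Y$ of at most $2^{Cm/J^3}$ functions that does not depend on $\xi$. Some $y'\in\mathcal Y$ satisfies $\|y-y'\|\lesssim\varepsilon$. For $\bar y=\bar u-u_j^0$ we then also have $\|\bar y-y'\|\lesssim\varepsilon$.

*Obstructions force coincidences among the $\xi_p$.* Attach each obstructing node to one simplex of $\mathcal T_j$ that contains it, and to all ancestors of that simplex. Pass through the levels from fine to coarse. Whenever a simplex has at least $J^4$ attached nodes that are still unused, combine them into a *cluster*. A cluster has at most $2^dJ^4$ nodes, and at most $CJ^4$ nodes are left over. So there are at least $cm/J^4$ clusters.

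Consider a cluster with simplex $t\in\mathcal T_k$. Let $n_t$ be the number of nodes of $\mathcal N_j$ in $t$, let $\omega_t$ be the union of the simplices of $\mathcal T_k$ meeting $t$, and put
$$\delta_t=h^{1-d/2}\big(\|F\|_{0,\omega_t}+\|\nabla(\bar y-y')\|_{0,t}\big).$$
Let $p$ belong to the cluster. By (4.1), every step of level $\ge k$ with $p\in P(\mu)$ has $|z|\lesssim\delta_t$. Since $p$ obstructs, $\xi_p-\bar y(p)$ is zero or equals $b_p+\gamma_pz$ for some step, with $b_p\in\{\underline b_p,\overline b_p\}$. If this step has level $\ge k$, then $|\xi_p-\bar y(p)|\lesssim\delta_t$. Otherwise it is one of at most $(d+1)J$ steps determined by $t$, and we distinguish the two kinds of constraints.

- In case (E), $b_p+\gamma_pz$ is the value at $p$ of the sum of all coarse corrections up to this step. By (4.1), this sum has oscillation $\lesssim\delta_t$ on $t$.
- In case (M), the extremal chain passes through a vertex of $t$ on level $k$. Its coarser part is extremal among the chains to that vertex, so its sum depends only on the step, the vertex and the choice of $\underline b$ or $\overline b$. The remaining part contributes $\lesssim\delta_t$.

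The oscillation of $\bar y-y'$ on $t$ is also $\lesssim\delta_t$. Hence, up to errors $\lesssim\delta_t$, the numbers $\xi_p-y'(p)$ take at most $CJ$ values on the cluster. In particular, they agree up to $\lesssim\delta_t$ on some group of $J^2$ of its nodes.

Summing over the clusters, we have $\sum n_t\lesssim h^{-d}$ and $\sum\delta_t^2\lesssim h^{2-d}\varepsilon^2$. At least half of the clusters therefore satisfy $(n_t\delta_t)^2\lesssim h^{2-3d}\varepsilon^2/m^3$. Suppose that (4.5) fails with a sufficiently large factor $CJ^C$. Then there are $M=\lceil cm/J^4\rceil$ disjoint groups of $J^2$ nodes, each in some simplex $t$, on which $\xi_p-y'(p)$ varies by at most $1/(4n_t)$.

*Such coincidences are improbable.* The density of $\xi_p$ is at most one. For fixed $y'$, the probability that such groups exist is at most
$$\Big(\sum_tn_t^{J^2}(2n_t)^{1-J^2}\Big)^M\le\big(CJn\,2^{-J^2}\big)^M\le2^{-cm/J^2},$$
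where $t$ runs through the simplices of all levels with $n_t\ge1$. Summation over $y'\in\mathcal Y$, $\varepsilon$ and $m$ gives $\sum_{m>J^{10}}CJ\,2^{Cm/J^3-cm/J^2}$, which tends to zero. ∎

For $d=2$ we have $\sigma=1=2d/(d+2)$. Halving the energy error for the random data thus takes $h^{-1}$ cycles, up to powers of $j$. For $d=3$ the exponent lies between $6/5$ and $14/11$.

## Chapter 5. The Stefan Problem

We now turn to data that do not depend on the mesh. As in [7, Chapter 4], let $\Omega=(0,1)^2$ be cut into two triangles and refined uniformly. Let $a(v,w)=\tau\int\nabla v\cdot\nabla w$ and $\ell(v)=\int fv$ with bounded $f$, and let $\theta_0=0$. The stiffness matrix is $\tau$ times the five-point stencil. Inhomogeneous Dirichlet data are allowed.

In this chapter a *cycle* is a Gauss–Seidel sweep in any order, followed by any correction that stays in $\mathcal K$ and does not increase the energy. This includes all restrictions of the obstacles, W-cycles, and exact minimization over $\mathcal K$. A single sweep can move a front across many cells, so the layer-by-layer argument of [12] has to be modified.

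**Lemma 5.1** *Let $f\le s_2-\delta$ on a set $\omega\subset\overline\Omega$, where $\delta>0$. Assume that $u_j^\nu\le0$ at all vertices in $\omega$, and that $\bar u\le M$ with $M\ge0$. Then $u_j^{\nu+1}\le0$ at all vertices whose distance from $\overline\Omega\setminus\omega$ exceeds $Ch\log(2+M/(\delta h^2))$.*

**Proof.** Let $\operatorname{supp}\lambda_p^{(j)}\subset\omega$ and $\bar u(p)>0$. The optimality condition of the step at $p$ gives
$$4\bar u(p)+\delta|p|/\tau\le\sum_q\bar u(q)_+ ,$$
where $q$ runs through those of the four neighbours that were visited before $p$.

Start at such a node $p_0$, and let $p_{i+1}$ be the earlier neighbour of $p_i$ with the largest value. Then $\bar u(p_1)\ge c\,\delta h^2$. For $i\ge1$, the node $p_i$ has at most three earlier neighbours, because $p_{i-1}$ comes later. Hence $\bar u(p_{i+1})\ge\frac43\bar u(p_i)$ as long as $\operatorname{supp}\lambda_{p_i}^{(j)}\subset\omega$. This can continue for at most $C\log(2+M/(\delta h^2))$ steps. Thus $\bar u\le0$ at the vertices in question, and $u_j^{\nu+1}\in\mathcal K$ gives the assertion. ∎

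The first time step of the model problem in [7] has $\tau=0.0125$, $a_1=2$, $a_2=3$, $s_1=0$ and $s_2=1$. Let $r$ be the distance from the centre of $\Omega$. The boundary values are $2(r^2-e^{-4\tau}/4)>0$. On the disc $r<1/2$, the load $f$ is the sum of the initial enthalpy $2(r^2-1/4)$ and $\tau$ times a negative source term.

**Theorem 5.1** *For this problem, let $u_j^0$ vanish at the interior nodes. For all large $j$,*
$$\|u_j-u_j^\nu\|_{0,\Omega}\ge c\qquad\text{for all }\nu\le c\,2^j/j .$$
*The mean convergence rate over these $\lfloor c\,2^j/j\rfloor$ cycles in the energy norm is at least $1-Cj^22^{-j}$.*

**Proof.** The solution $u$ of the continuous problem has $\Delta u\in L^2(\Omega)$ and smooth boundary data, so it is continuous on $\overline\Omega$. It is positive near $(1/2,0)$, where the disc $r<1/2$ touches the boundary. Hence there is a small disc $B\subset\Omega$ on which $u\ge c$ and $f\le s_2-1$.

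The initial energy is at most $C2^j$. So all iterates are bounded by $C2^j$, both pointwise and in the energy norm. By Lemma 5.1 they remain non-positive on the concentric disc of half the radius for $c\,2^j/j$ cycles. Since $u_j\to u$ in $L^2(\Omega)$ (cf. [4]), the first assertion follows. The mean rate over $\nu$ such cycles is at least $(c\,2^{-j})^{1/\nu}$, which gives the second. ∎

The transient rates in this example are thus not bounded away from one. This is compatible with the computations in [7], where the exact front moves by about $0.012$ in the first time step. That is only a few cells on the finest grid used.

Finally we consider nested iteration. It starts from the exact solution $\tilde u_0=u_0$ and obtains $\tilde u_k$ by applying $\nu_k$ cycles on level $k$ to $\tilde u_{k-1}$.

**Theorem 5.2** *Let $s_1+s_2>0$, let the boundary values be zero, and assume that $\sum_kk\,\nu_k2^{-k}<\infty$. Then there is a load $f\in C^\infty(\overline\Omega)$, depending on $(\nu_k)$, such that the solution $u$ of the continuous problem satisfies*
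$$\inf_j\|u-\tilde u_j\|_{0,\Omega}>0 .$$

**Proof.** We may assume that the diagonal of the first partition does not contain the origin. For each $K$, the triangle of $\mathcal T_K$ at the origin then has all its vertices on $\partial\Omega$, so all functions of $\mathcal S_K$ vanish on it. Let $g$, $0\le g\le1$, be a smooth bump of fixed shape, scaled to be supported in this triangle. Put
$$f=s_2-\delta+g,\qquad\delta=c_0\,16^{-K},$$
with a small constant $0<c_0\le s_1+s_2$.

We first show that $u$ does not vanish outside $Q=[0,\frac12]^2$. We have $f+\tau\Delta u\in\partial\Phi(u)$ almost everywhere, and $f\ge-s_1$. Testing with $u_-$ gives $u\ge0$. Hence $Lu\ge g-\delta$, where $L=-\tau\Delta+a_2$.

Choose $\kappa>0$ with $2\tau\kappa^2\ge a_2$. Let $\chi(x)=\chi_1(x_1)\chi_1(x_2)$, where $\chi_1\ge0$ is smooth, $\chi_1(t)=\sinh\kappa t$ for $t\le\frac12$, and $\chi_1(1)=0$. Then $L\chi\le0$ on $Q$, and for small $c_0$,
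$$C\int_{\Omega\setminus Q}u\ge\int u\,L\chi\ge\int(g-\delta)\chi\ge c\,16^{-K}-C\delta>0 .$$

On the levels $k\le K$ the bump is invisible, so $\tilde u_k=u_k=0$. By convexity of $\Phi$, the last sum in (1.1) does not increase when a function is passed to the next finer level. Hence all later iterates have non-positive energy, and on level $k$ they are bounded by $C2^k$.

By Lemma 5.1, a cycle on level $k>K$ extends the region of possible positivity by a distance of at most $Ck2^{-k}$, with $C$ independent of $K$. Interpolation adds at most $C2^{-k}$ per level. All $\tilde u_j$ are therefore non-positive beyond the distance
$$C2^{-K}+C\sum_{k>K}k\,\nu_k2^{-k}$$
from the origin. For large $K$ this distance is less than $\frac12$. Then $\tilde u_j\le0$ on $\Omega\setminus Q$ for every $j$, while $u$ has a positive integral there. ∎

The hypothesis covers every fixed number of cycles per level, and also $\nu_k=\lceil2^{\gamma k}\rceil$ with $\gamma<1$. The remaining error in this example is small, but further refinement does not remove it.
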